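# Online Influence Maximization in Non-Stationary Social Networks with Fifth-Root Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In viral marketing, an advertiser repeatedly gives samples to $K$ of the $N$ users of a social network whose ties are unknown and keep changing. Bao, Wang, Wang, Wu and Lau obtained a greedy weak regret of $O(DK\sqrt{TN\ln N})$ over $T$ stages, where $D$ bounds the gain of one seed. We design a polynomial-time algorithm, LSB, for the same model, feedback and benchmark. For $N\ge K^2$ its regret is
$$\tilde O(D\Psi),\qquad \Psi=\min\{KT,\ N^{4/5}(KT)^{1/5},\ NK^{1/4}\},$$
both in expectation and with high probability. For $N\ge K^3$, this rate is optimal up to logarithmic factors for high-probability bounds and for the expected positive part of the regret. For the plain expectation our lower bound is $\Omega(D\min\{KT,N\})$, which leaves a gap of $\tilde O(K^{1/4})$.

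## I. Introduction

A company launching a product can give samples to a few users and let the news spread through their friends. Choosing these seeds is the influence maximization problem [2]. When the network is known, the greedy algorithm reaches a $1-1/e$ fraction of the optimal spread.

An advertiser rarely knows the network, and social ties change during a campaign. Bao et al. [1] therefore let the spread vary arbitrarily over time and reveal only the marginal gain of each chosen seed. Their benchmark is $1-1/e$ times the spread of the best fixed seed set. Their algorithm RSB runs one bandit learner per seed position, and their main result (Theorem 4 and Corollary 1) bounds its regret by $O(DK\sqrt{TN\ln N})$.

That analysis asks every position to learn its best node. This paper shows that much less learning suffices. Our algorithm LSB replaces $\sqrt T$ by $T^{1/5}$ and $K$ by $K^{1/5}$, and its regret never exceeds $\tilde O(DNK^{1/4})$. Although the exponent of $N$ rises, $\Psi\le\sqrt{NKT}$ always holds. A lower bound shows that the new exponents cannot be improved for high-probability guarantees.

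Sec. II reviews earlier work and Sec. III gives the model. Sec. IV describes LSB, Sec. V analyzes it, and Sec. VI compares the bounds. Sec. VII concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Influence Maximization with Bandit Feedback

Chen et al. [3] and Wen et al. [4] learn stationary influence probabilities from edge observations. Khim et al. [5] study adversarial networks and use an online greedy algorithm for multiple seeds. The use of one learner per position, as in [1] and here, goes back to Streeter and Golovin [6] and Radlinski et al. [7]. With marginal-gain feedback their bounds grow as $\sqrt T$.

### B. Submodular Bandits with Non-Stationary Rewards

The strongest recent results need only the total reward of the chosen set. For rewards in $[0,1]$, Nikolaou and Terzi [8] obtain $O(K\sqrt{NT\ln(N/K)})$. They pay for exploration from the gap between $1-(1-1/K)^K$ and $1-1/e$. Quinn and Aggarwal [9] obtain $O(\min\{(KN)^{1/3}T^{2/3},NK^3\})$, so horizon-independent regret is already known. We use the same gap. The lower bounds of Tajdini et al. [10] concern a different benchmark.

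We borrow several other ideas. Sampling nodes for each position comes from stochastic greedy [11], [12]. Nemhauser and Wolsey [13] showed that starting from optimal elements improves the greedy ratio, and our lower bound adapts their hidden optimal set. Our score is a variant of the CUSUM statistic [14], and committing to one candidate is in the spirit of [15]. Our growth rule is a multiplicative update against a baseline, as in [16], with a floor in the spirit of [17].

## III. Problem Model

The nodes are $1,\dots,N$. In stage $t$, a seed set $S$ has spread $f_t(S)$. The random functions $f_1,\dots,f_T$ are independent, and their laws are arbitrary but fixed in advance. We assume that:

- $f_t(\emptyset)=0$;
- every gain $f_t(i|S)=f_t(S\cup\{i\})-f_t(S)$ lies in $[0,D]$;
- $F_t=\mathbb E f_t$ is submodular.

The agent knows $N,K,T,D$. In each stage it fills positions $1,\dots,K$ to form $S_t$. It then observes the gain of the seed in each position $k$ over the set $S_t^{<k}$ of earlier seeds. A position may repeat a node and gain nothing. Such vacancies are filled after the last position, which can only help.

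Let $S^*$ maximize $\sum_tF_t(S)$ over sets of size $K$, with value $OPT$.

**Definition 1.** The regret of a run is $R=(1-\frac1e)OPT-\sum_tF_t(S_t)$. The greedy weak regret of [1] is $Reg_G(T)=\mathbb E R$.

We scale to $D=1$. We assume $N\ge K^2$; otherwise one adds dummy nodes and reads $K^2$ for $N$ in the upper bounds. For a sequence $b$ and an interval $I$ of stages, possibly empty, write $b(I)=\sum_{t\in I}b_t$. A *suffix* is an interval $(t,T]$. The notation $\tilde O$ hides powers of $\ln(2NT)$.

## IV. LSB: Layered Sequential Bandit Algorithm for Non-Stationary Social Networks

**Main Idea.** If some nodes of $S^*$ are already among the seeds, later greedy steps compete with fewer optimal nodes and the ratio improves. A position that trails $S^*$ by $u$ per stage therefore only needs to find and keep an optimal node with probability about $u$. It can do so by testing a small random sample. A stop-loss rule makes $m$ trials of a node cost only about $\sqrt m$. Finally, a position that detects a change wakes later positions, so expensive tests can be confined to short periods.

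Table I lists the parameters. The integer $c_0$ is a large absolute constant, and $C_0$ is a constant that is large in terms of $c_0$.

**Table I. Notation**

| Symbol | Value |
|---|---|
| $\rho$ | input in $[1,K^{1/4}]$ |
| $\Lambda,\ \beta,\ M$ | $\lceil C_0\ln(2NT)\rceil,\quad \Lambda^{-c_0},\quad \Lambda/\beta$ |
| $n,\ \epsilon,\ \theta,\ q$ | $N/K,\quad \rho^{-4},\quad \beta^2\epsilon,\quad \Lambda^{-10}$ |
| $\kappa_k,\ L_k$ | $K/(\beta^2(K-k+1)),\quad 2\kappa_kn/\beta$ |
| $P_0$ | $\frac12(1-\beta)^M$ |
| $P_g$, $1\le g\le M$ | $\frac\beta2(1-\beta)^{M-g}$ |

Note that $\sum_{g\ge0}P_g=\frac12$, $L_k\ge2/(\beta\theta)$ and $\sum_kL_k=\tilde O(N)$.

**Algorithm Steps.** Each position $k$ has layers $(k,0),\dots,(k,M)$, and each layer proposes a node in every stage. Layer $0$ always proposes node $1$.

*Step 1: initial draws.* Every layer with $g\ge1$ independently draws:

- a uniformly random *admissible configuration* $(c,\Delta,\tau,s,j)$;
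- a sample of $s$ independent uniform nodes;
- a *reach*, with $\Pr[\text{reach}\ge d]=\min\{1,\rho^2/d\}$.

A configuration is admissible if $0\le c<\Lambda$ and $1\le j\le\Lambda^6$ are integers, and $\Delta,\tau,s$ are powers of two with
$$L_k\le\Delta\le T,\qquad L_k\le\tau\le2^\Lambda,\qquad 1\le s\le\kappa_kn\Delta/\tau .$$
If there is none, the layer never tries a node.

*Step 2: playing a stage.* With probability $P_g$, the position plays the proposal of layer $g$ and afterwards reports the gain to that layer only. With the remaining probability $\frac12$, it plays the proposal of layer $M$ and reports nothing. A layer without a report records gain $0$.

To propose, layer $g\ge1$ draws a fresh uniform number in $[0,1]$. Consecutive subintervals starting at $\frac12$ are assigned to the nodes it *tries*, with lengths equal to their trial probabilities. If the number falls in the subinterval of a node $i\notin S_t^{<k}$, the layer proposes $i$. Otherwise it repeats the proposal of layer $g-1$.

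For a tried node, $x_t$ is the recorded gain if its subinterval was hit, and $0$ otherwise. The *clock* $\ell_t$ is twice the recorded gain if the number was at most $\frac12$, and $0$ otherwise.

The *age* of stage $t$ is the sum of $\ell$ over the stages strictly between the layer's last wake-up (or time $0$) and $t$. Its *class* is $\lfloor\log_2(1+\text{age})\rfloor$. A superscript $c$ sets a sequence to zero outside class $c$. A stage is *active* for $i$ if it has class $c$ and $i\notin S_t^{<k}$.

*Step 3: monitoring.* In its active stages, each sampled node is tried with probability $p=\max\{\tau,\Delta\}/(\beta\Delta^2)$. This is feasible because
$$sp\le L_k/(2\min\{\tau,\Delta\})\le\tfrac12. \tag{1}$$
Its estimate is $\hat a_t=x_t/p-\ell_t$ in active stages and $0$ otherwise. For a sequence $b$ define
$$U[b](t)=\max\{b(I):I\subseteq[1,t],\ \ell^c(I)\le\tau\},\qquad Y[b](t)=\max_{0\le r\le t}\frac{-b[1,r]}\rho,$$
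$$Z[b](t)=\max_{0\le r\le t}\min\{U[b](r),\ \Lambda^6\Delta-Y[b](r)\}.$$

A node is dropped once $Y[\hat a]>\Lambda^6\Delta$, after which its score $Z[\hat a]$ could not increase. The first node with $Z[\hat a]\ge j\Delta$ is *selected*, with ties broken by sample order. Monitoring then stops, and the layer wakes every layer $(k',g)$ with $0<k'-k\le\text{reach}$.

Monitoring also stops after the *deadline*, the first stage with $\ell^c[1,t]>\Theta$. Here $\Theta=\Lambda^2\rho^2\tau$ if $\tau\ge\Delta$, and $\Theta=\tau$ otherwise.

*Step 4: growth.* Let $\eta=\Lambda^2/\Delta$. The selected node $i$ is tried in its active stages with probability $p_t$, initially $2\eta$. With $\hat a_t$ computed from $p_t$, set
$$p_{t+1}=\max\{2\eta,\ p_t/(1-\eta\hat a_t)\}.$$
Growth ends when $p_{t+1}\ge\frac12$.

*Step 5: holding.* The layer then *holds* $i$, trying it with probability $q$ in stages of every class. It stops for good when the running sum of $(x_t-q\ell_t)\mathbf 1[i\notin S_t^{<k}]$ falls below $-\Delta/\Lambda^3$.

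**Theorem 1.** LSB runs in time polynomial in $N$ and $T$.

*Proof.* There are $\tilde O(K)$ layers with $\tilde O(NT)$ sampled nodes each. A new stage adds at most $T$ intervals to each score. ∎

## V. Regret Analysis

We write $x\lesssim y$ if $x\le\Lambda^{O(1)}y$ with an exponent that does not depend on $c_0$. A factor $\beta$ therefore absorbs any factor hidden by $\lesssim$. "W.h.p." means with probability at least $1-e^{-\Lambda/2}$.

### A. Reduction from Regret to Critical Mass

Let $v_t=F_t(S^*)/K$ and $V=v[1,T]=OPT/K$. For position $k$ put
$$\mu^k_t=\frac1K\sum_{o\in S^*}F_t(o|S_t^{<k}),\qquad z^k_t=v_t-\frac{F_t(S^{<k}_t)}K,\qquad h_t^k=|S^*\cap S_t^{<k}|.$$
By monotonicity and submodularity, $\mu^k_t\ge z^k_t$, and $\mu_t^k$ is nonincreasing in $k$. Let $\sigma_k=(\mu^k-z^k)[1,T]$.

Fix a layer $(k,g)$ with $g\ge1$; we often omit these indices. Let $\lambda_t$ be $P_g$ times the mean of $F_t(\cdot|S_t^{<k})$ over the proposal of layer $g-1$. The *advantage* of node $i$ and the *profit* of the layer are
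$$a_{i,t}=\big(P_gF_t(i|S_t^{<k})-\lambda_t\big)\mathbf 1[i\notin S^{<k}_t],\qquad \gamma_t=\sum_ip_{i,t}a_{i,t},$$
where $p_{i,t}$ is the probability that the layer tries $i$. Define
$$\Gamma_i=\max_{c,I}a_i^c(I),\qquad G_i=\sum_c\max_I|a_i^c(I)|,\qquad \chi_{k,g}=\frac1K\sum_{o\in S^*}G_o+\frac1K\sum_th^k_t\lambda_t .$$
Directly from the definitions,
$$P_g\mu_t^k-\lambda_t=\frac1K\sum_{o\in S^*}a_{o,t}-\frac{h^k_t}K\lambda_t,\qquad\text{so}\quad|\lambda(I)-P_g\mu^k(I)|\le\chi_{k,g}. \tag{2}$$

Let $B_{k,g}=\chi_{k,g}+P_g\sigma_k+L_k$. Let $\tau(I)$ be the least power of two that is at least $(P_gv(I)+B_{k,g})/\beta$, and put $\bar\tau=\tau([1,T])$. Finally, let
$$\mathcal L_{k,g}=\rho L_k/\beta+\Lambda\theta\lambda[1,T],\qquad\omega_{k,g}=\gamma[1,T]+\mathcal L_{k,g},$$
$$W=\sum_{k,g}\omega_{k,g},\qquad\Xi=\sum_{k,g}\chi_{k,g}+\sum_k\sigma_k .$$
Thus $W$ is the total profit plus an allowance for losses, and $\Xi$ measures the slack in the greedy analysis. By (2),
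$$\lambda[1,T]\le\beta\bar\tau,\qquad\sum_{k,g}\lambda[1,T]\le OPT+\Xi,\qquad\sum_{k,g}B_{k,g}\le\Xi+\tilde O(N). \tag{3}$$

The next theorem describes a single layer. It is proved in Appendix A.

**Theorem 2.** W.h.p., every layer has the following properties.

(a) For every admissible configuration, place in the sample and node $i$, the estimates that $i$ would produce in that place satisfy $|Z[\hat a]-Z[a_i^c]|\le\Delta$ up to the deadline.

(b) $\gamma[1,t]\ge-\mathcal L_{k,g}$ for all $t$. Hence $\omega_{k,g}\ge0$, and $\gamma(I)\le\omega_{k,g}$ for every suffix $I$.

(c) If the layer selects $i$ and $a^c_i(I)\ge\Delta$ on a later interval $I$, then $\omega_{k,g}\ge\Delta/\Lambda^3$. If also $G_i\le8\Lambda^5\Delta$ and $\Delta\ge\theta\bar\tau$, the layer holds $i$ in every stage after $I$.

**Definition 2.** For $o\in S^*$ with $\Gamma_o>0$, let $\Delta_o$ be the largest power of two not exceeding $\Gamma_o/\Lambda^4$. The triple $(k,g,o)$ is *critical* if $G_o\le4\Lambda\Gamma_o$ and $\Delta_o\ge L_k+\theta\bar\tau$. Its *mass* is $\Delta_o/K$. The total mass of critical triples is $\Phi$.

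Let $\alpha=1-(1-1/K)^K$. The following reduction is proved in Appendix B.

**Theorem 3.** W.h.p.,
$$\alpha\,OPT-\sum_tF_t(S_t)\le8\Lambda^5\Phi-\frac\Xi4-\frac W{4\beta}+\frac{\epsilon\,OPT}{50}+\tilde O(\rho N).$$

### B. Bounding the Regret

The negative terms in Theorem 3 pay for the critical mass. This is proved in Appendix C.

**Theorem 4.** W.h.p., $\Phi\lesssim W+\beta(\Xi+\epsilon\,OPT)+\tilde O(N)$.

**Corollary 1 (main result).** For $N\ge K^2$ and a suitable $\rho$, LSB has $R\le\tilde O(D\Psi)$ with probability at least $1-(2NT)^{-3}$. Consequently
$$Reg_G(T)\le\mathbb E\max\{R,0\}\le\tilde O\Big(D\min\{KT,\ N^{4/5}(KT)^{1/5},\ NK^{1/4}\}\Big).$$

*Proof.* We have $(1-1/K)^K\le e^{-1-1/(2K)}\le\frac1e-\frac1{11K}$. For large $c_0$, Theorems 3 and 4 therefore give
$$R\le\tilde O(\rho N)+\Big(\frac1{25\rho^4}-\frac1{11K}\Big)OPT .$$
Always $R\le OPT\le KT$. This settles the case $KT\le N$ and bounds the contribution of the failure event.

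Otherwise take $\rho=\min\{(KT/N)^{1/5},K^{1/4}\}$, so that $\rho N=\Psi$. If $\rho$ is the first value, then $OPT/\rho^4\le\rho N$. If it is the second, the bracket is negative. ∎

### C. Lower Bounds

The following theorem is proved in Appendix D.

**Theorem 5.** There is a constant $c_1>0$ such that the following hold for $N\ge\max\{K^3,4\}$, every $T$ and every algorithm.

(a) Some instance has $Reg_G(T)\ge c_1D\min\{KT,N\}$.

(b) Some instance has $Reg_G(T)\ge c_1D\Psi$ or $\Pr[R\ge c_1D\Psi]\ge\frac12$.

Hence the minimax value of $\mathbb E\max\{R,0\}$ is $\tilde\Theta(D\Psi)$. Since $R\le DKT$ and $\Psi\ge K$, no bound $o(D\Psi)$ can hold with failure probability $o(1/T)$.

## VI. Performance Comparison

Table II gives the bounds for $D=1$. Spreads then range over $[0,K]$, so the bounds of [8] and [9] are multiplied by $K$. Those two papers use weaker feedback than [1] and LSB.

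**Table II. Regret bounds**

| Source | Feedback | Regret |
|---|---|---|
| RSB [1] | marginal gains | $O(K\sqrt{NT\ln N})$ |
| [8] | exact total spread | $O(K^2\sqrt{NT\ln(N/K)})$ |
| [9] | noisy total spread | $O(\min\{K^{4/3}N^{1/3}T^{2/3},NK^4\})$ |
| LSB | marginal gains | $\tilde O(\min\{N^{4/5}(KT)^{1/5},NK^{1/4}\})$ |

For example, take $N=T=K^3$. The earlier bounds are then no better than the trivial bound $K^4$, while LSB guarantees $\tilde O(K^{16/5})$.

The comparison is asymptotic. Our hidden factor is a large power of $\ln(2NT)$, so [9] remains better for constant $K$ or extremely long horizons. We report no experiments.

## VII. Conclusion

With marginal-gain feedback, regret in a non-stationary social network grows only as the fifth root of the horizon and levels off at $\tilde O(DNK^{1/4})$. On large networks this is optimal, up to logarithms, for high-probability guarantees. It remains open whether the plain expectation, in which rare large gains can offset typical losses, can be reduced to $\tilde O(DN)$.

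## Appendix A. Proof of Theorem 2

We use a standard form of Freedman's inequality [18]. Let $X_t$ be a finite adapted sequence with $|X_t|\le b$, and let $\mathbb E_t$ denote expectation given the past. For fixed $0<\vartheta\le1/(2b)$, with probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum(X_t-\mathbb E_tX_t)\Big|\le\vartheta\sum\mathbb E_tX_t^2+\Lambda/\vartheta. \tag{4}$$
For $X_t\in[0,b]$ this gives
$$\sum X_t\le2\sum\mathbb E_tX_t+4b\Lambda,\qquad\sum\mathbb E_tX_t\le2\sum X_t+4b\Lambda. \tag{5}$$
Appendices A–C use $(2NTM)^{O(1)}$ such events, so w.h.p. all of them hold.

In sums over stages, the past includes the initial draws and $S_t^{<k}$. Then $\mathbb E_t\ell_t=\lambda_t$. By (5), each of $\ell(I)$ and $\lambda(I)$ is at most twice the other plus $8\Lambda$, and the same holds within each class. With (2),
$$\ell(I)\le2(P_gv(I)+B_{k,g})\le\tau(I). \tag{6}$$

**Accuracy.** Write $a=a_i^c$ and $\tau'=\max\{\tau,\Delta\}$. We have $\mathbb E_t\hat a_t=a_t$, $|\hat a_t|\le1/p$ and $\mathbb E_t\hat a_t^2\le(a_t+2\lambda^c_t)/p$. For $w\in\{1,\rho\}$, inequality (4) with $\vartheta=2\Lambda/(w\Delta)$ gives
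$$|\hat a(I)-a(I)|\le w\Delta\quad\text{whenever}\quad a(I)+2\lambda^c(I)\le\Lambda^{10}w^2\tau'. \tag{7}$$

Consider only stages up to the deadline. Let $t_0$ be the first with $U[a]>\Lambda^6\Delta$, or the last stage if there is none. Within $[1,t_0]$, (7) applies with $w=1$ to intervals with $\ell^c(I)\le\tau$. It applies with $w=\rho$ to each $[1,r]$, which splits into $O(\Lambda^2\rho^2)$ such intervals. So $U$, $Y$ and $Z$ are estimated within $\Delta$ up to $t_0$.

If there are later stages, then $Z[a](t_0)\ge\Lambda^6\Delta-Y[a](t_0)$. Since $Y$ is nondecreasing, $Z[a]$ stays constant and $Z[\hat a]$ cannot exceed it by more than $\Delta$. This proves (a).

**Monitoring.** A node monitored in stage $t$ has $\hat a[1,t]\ge-\Lambda^6\rho\Delta-2$. If $a[1,t]\le0$, then (7) applies with $w=\rho$, so $-a[1,t]\lesssim\rho\Delta$. When $\tau<\Delta$ we also have $-a[1,t]\le\lambda^c[1,t]\lesssim\tau$. By (1), the monitoring loss up to any stage is $\lesssim\rho L_k$, hence at most $\rho L_k/(2\beta)$.

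**Growth.** Here $\eta\le\theta$ and $|\eta\hat a_t|\le\frac12$. The product of $(1-\eta\hat a_t)e^{\eta a_t}$ over the growth stages of an interval is a nonnegative supermartingale. By Markov's inequality, w.h.p. all these products are at most $e^\Lambda$.

If $I$ consists of growth stages, the update gives $\prod_I(1-\eta\hat a_t)\ge2\eta$. Hence
$$a(I)\le2\Lambda/\eta=2\Delta/\Lambda. \tag{8}$$
Under the hypothesis of (c), growth therefore ends by the end of the given interval.

Put $\xi_t=(p_{t+1}-p_t)/\eta$. Since $1/(1-x)\le1+x+2x^2$ for $x\le\frac12$, in active stages
$$\xi_t\le p_t\hat a_t+2\eta p_t\hat a_t^2+2\eta\ell_t,\qquad|\xi_t|\le2x_t+p_t\ell_t.$$
The term $2\eta\ell_t$ accounts for the floor. As $x_t\ell_t=0$, we get $|\xi_t|\le2$ and
$$\mathbb E_t\xi_t\le\gamma_t+2\eta a_t+6\eta\lambda_t,\qquad\mathbb E_t\xi_t^2\le4\gamma_t+3\lambda_t .$$
Every initial part $I$ of growth has $\xi(I)\ge0$. By (4) with $\vartheta=\theta$, and (8),
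$$\gamma(I)\ge\xi(I)/2-9\theta\lambda[1,T]-2\Lambda/\theta .$$
When growth ends, $\xi(I)\ge1/(4\eta)=\Delta/(4\Lambda^2)$.

**Holding.** Now let $\xi_t$ be the summand in Step 5. Its conditional mean is $\gamma_t=qa_{i,t}$, and its second moment is at most $\gamma_t+\lambda_t$. On every initial part $I$ of holding, (4) gives
$$|\xi(I)-\gamma(I)|\le\theta\gamma(I)+\theta\lambda[1,T]+\Lambda/\theta.$$
So holding loses at most $\Delta/\Lambda^3+1+\theta\lambda[1,T]+\Lambda/\theta$. Adding the three phases proves (b) and the first claim of (c).

Under the further hypotheses of (c), inequality (3) and $\Delta\ge L_k$ give
$$\xi(I)\ge-qG_i-\theta\lambda[1,T]-\Lambda/\theta\ge-(8\Lambda^{-5}+\beta+\Lambda\beta)\Delta>-\Delta/\Lambda^3 .$$
Thus holding never stops. ∎

## Appendix B. Proof of Theorem 3

Let $y^k_t$ be the gain under $F_t$ of the seed in position $k$, and let $\bar y_t^k=\mathbb E_ty^k_t$. Unrolling $z^{k+1}=(1-\frac1K)z^k+\frac1K(z^k-y^k)$ gives
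$$\alpha\,OPT-\sum_tF_t(S_t)\le\sum_kw_k\big((\mu^k-y^k)[1,T]-\sigma_k\big), \tag{9}$$
where $w_k=(1-1/K)^{K-k}\in[1/e,1]$.

In a given stage, let $r_g$ be $\mu^k$ minus the mean gain of the proposal of layer $g$. Then $P_gr_{g-1}=P_g\mu^k-\lambda^{k,g}$ and $P_g(r_{g-1}-r_g)=\gamma^{k,g}$. For $g\ge1$ we have $\sum_{g'\le g}P_{g'}=P_g/\beta$. Summation by parts in $\mu^k-\bar y^k=\frac12r_M+\sum_{g\ge0}P_gr_g$ therefore yields
$$\mu^k-\bar y^k=2P_0r_0+\sum_{g\ge1}\Big(2(P_g\mu^k-\lambda^{k,g})-(1+\tfrac1\beta)\gamma^{k,g}\Big). \tag{10}$$
The first term sums to at most $2P_0T\le1$ in absolute value.

For each class and interval, $a_o^c[1,T]\pm a^c_o(I)\le2\Gamma_o$. Summing over classes gives $a_o[1,T]+G_o\le2\Lambda\Gamma_o$, and so
$$a_o[1,T]+G_o/2\le2\Lambda\Gamma_o\mathbf 1[G_o\le4\Lambda\Gamma_o].$$
By (2) and $\Gamma_o\le2\Lambda^4\Delta_o$, the term of layer $g$ in (10), summed over all stages, is at most
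$$8\Lambda^5\Big(\sum_{o\text{ critical}}\frac{\Delta_o}K+L_k+\theta\bar\tau\Big)-\chi_{k,g}-\frac{\omega_{k,g}}\beta+\frac{2\mathcal L_{k,g}}\beta .$$
By (3), the terms containing $L_k$, $\theta\bar\tau$ and $\mathcal L_{k,g}$ sum over all layers to $\lesssim\beta\epsilon(OPT+\Xi)+\tilde O(\rho N)$.

It remains to replace $\bar y$ by $y$. Let $d_k=1+2\sum_g(\chi_{k,g}+\omega_{k,g}/\beta)$. For every suffix $I$, (10), (2), Theorem 2(b) and (4) give
$$\bar y^k(I)\le\mu^k(I)+d_k,\qquad|y^k(I)-\bar y^k(I)|\le\theta\bar y^k(I)+\Lambda/\theta. \tag{11}$$
The replacement costs at most $\theta(OPT+K+2\Xi+2W/\beta)+K\Lambda/\theta$. The last term is $\tilde O(K^2)\le\tilde O(N)$. Substituting in (9) and taking $c_0$ large proves the theorem. ∎

## Appendix C. Proof of Theorem 4

Order the layers lexicographically. Let $\mathcal H_{k,g}$ be generated by all $f_t$, all per-stage random choices, and the initial draws of the layers before $(k,g)$.

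A layer affects neither earlier positions, nor lower layers, nor its own clock. Hence its classes, advantages, $\tau(\cdot)$ and critical triples are $\mathcal H_{k,g}$-measurable, and so is its event in Theorem 2(a). Its initial draws are independent of $\mathcal H_{k,g}$. Selection probabilities below are conditional on $\mathcal H_{k,g}$ and are evaluated on that event.

There are at most $\Lambda^{11}$ configurations, so each has probability $\gtrsim1$.

Partition the stages into at most $\Lambda$ *windows* according to $\lceil\log_2(1+v(t,T])\rceil$. If $J^+$ is the suffix after window $J$, then
$$v(J)\le v(J^+)+2. \tag{12}$$

### 1. Selecting a prescribed node

Write $Z_i=Z[a_i^c]$, frozen at the deadline. We use the following fact:

(∗) If $Z_i(t')-Z_i(t)=b>0$, then some interval $I\subseteq(t,t']$ has $a_i^c(I)\ge b$.

Indeed, $\Lambda^6\Delta-Y(t)\ge Z_i(t')>Z_i(t)$ forces $U(t)\le Z_i(t)$, while $U(t')\ge Z_i(t')$. Take the part after $t$ of an interval attaining $U(t')$. In particular, $Z_i$ rises by at most $1$ per stage.

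Say that the layer *wins* if it selects a node $i$ with $a_i^c(I)\ge\Delta$ on a later interval. A value $\Delta$ is *easy* for the layer if some admissible configuration with this value wins with probability at least $1/(4e)$.

**Claim.** Consider an admissible configuration in which $\Delta$ is not easy and $j\ge6\Lambda$. If $Z_o$ reaches $(j+1)\Delta$, then under this configuration $o$ is selected with probability at least $s/(eN)$. The selection occurs between the first times at which $Z_o$ reaches $(j-1)\Delta$ and $(j+1)\Delta$, inclusive.

*Proof.* Let $\mathcal N_r=\{i:Z_i(T)\ge r\Delta\}$. By Theorem 2(a), only nodes of $\mathcal N_{j-1}$ can be selected, and the timing statement holds.

Suppose $s|\mathcal N_{j-1}|\le N$. With probability at least $\frac sN(1-\frac1s)^{s-1}\ge s/(eN)$, exactly one sampled node lies in $\mathcal N_{j-1}$ and it is $o$. Then $o$ is selected.

Suppose instead that $s|\mathcal N_{j-1}|>N$. As $2^\Lambda>N$, some $r\in\{j-4,j-8,\dots,j-4\Lambda\}$ has $|\mathcal N_{r+3}|\ge|\mathcal N_{r-1}|/2$. Replace $j$ by $r$, and replace $s$ by the largest power of two $s'\le N/|\mathcal N_{r-1}|$. This is admissible because $s'<s$.

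With probability at least $1/(4e)$, exactly one sampled node lies in $\mathcal N_{r-1}$ and it belongs to $\mathcal N_{r+3}$. Its true score at selection is at most $(r+2)\Delta$, so the layer wins by (∗). Then $\Delta$ is easy, a contradiction. ∎

For a critical triple, take $\Delta=\Delta_o$ and a class $c$ attaining $\Gamma_o$. Since $G_o\le8\Lambda^5\Delta$, we have $Z_o=U[a_o^c]$ up to the deadline.

We will choose $\tau\le\bar\tau$ and always take the largest admissible $s$. It exists because $\kappa_kn\Delta/\tau\ge\kappa_kn\theta\ge1$, and it satisfies
$$s>\kappa_kn\Delta/(2\tau). \tag{13}$$

Call a window *rich* if it contains an interval with $a_o^c(I)\ge7\Lambda\Delta$. Some window even contains one with $a_o^c(I)\ge\Gamma_o/\Lambda\ge\Lambda^3\Delta$.

The triple is *easy* if $\Delta_o$ is easy. Otherwise it is *served* if some rich window $J$ satisfies
$$\ell^c[1,T]\le\Lambda^2\rho^2\max\{\tau(J),\Delta\}, \tag{14}$$
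and *exposed* if none does.

### 2. Easy and served triples

Assign to a served triple $\tau=\min\{\bar\tau,\max\{\tau(J),\Delta\}\}$ and $j=6\Lambda$. By (6) and (14), the deadline never comes, and $Z_o\ge7\Lambda\Delta$ at the end of $J$. So the Claim applies. If $o$ is selected, (∗) and Theorem 2(c) show that $\omega_{k,g}\gtrsim\Delta$ and that $o$ is held throughout $J^+$.

Define a payment $X_{k,g}$ as follows.

- If the layer draws an easy $\Delta$ and wins, it is the mass of the layer's critical triples with $\Delta_o=\Delta$.
- If the layer selects a served $o$ under the configuration assigned to $o$, it is $n\Delta/s$.
- Otherwise it is $0$.

The mass of the layer's easy and served triples is $\lesssim\mathbb E[X_{k,g}|\mathcal H_{k,g}]$. By $\Delta_o\le P_g\sum_tF_t(o|S_t^{<k})$ and (13),
$$X_{k,g}\le b_{k,g}:=P_g\mu^k[1,T]+2\bar\tau/\kappa_k\le O(\beta(V+\Xi))+\tilde O(N).$$
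The bound $b_{k,g}$ is $\mathcal H_{k,g}$-measurable. Apply (5) over the layers to $X_{k,g}\mathbf 1[b_{k,g}\le b]$, for each $b=1,2,4,\dots,2^\Lambda$. Taking the least such $b\ge\max b_{k,g}$, the total easy and served mass is
$$\lesssim\sum_{k,g}X_{k,g}+\beta(V+\Xi)+\tilde O(N). \tag{15}$$

Easy payments, and served payments with $s>n$, are at most $\Delta\lesssim\omega_{k,g}$. They sum to $\lesssim W$.

Let $\mathcal A$ be the set of remaining layers with a positive payment. For these, $s\le n$ and (13) give $\tau>\Delta$. Hence $\tau=\tau(J)$ and
$$X_{k,g}\le2\tau(J)/\kappa_k\le4\beta\tfrac{K-k+1}K(P_gv(J)+B_{k,g}).$$
By (3) and (12), these payments sum to at most $4\beta(H+V+\Xi)+\tilde O(N)$, where
$$H=\frac1K\sum_{k'}\ \sum_{(k,g)\in\mathcal A,\ k<k'}P_g\,v(J^+_{k,g}).$$

### 3. Held optimal nodes create slack

We now bound $H$. For a suffix $I$, (11) gives
$$z^{k+1}(I)\ge\Big(1-\frac3{2K}\Big)z^k(I)-\frac1K\Big(\tfrac32(\sigma_k+d_k)+\Lambda/\theta\Big).$$
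For $K\ge2$ we have $(1-\frac3{2K})^{K-1}\ge e^{-3}$, and for $K=1$ we have $H=0$. Iterating gives
$$\mu^{k'}(I)\ge e^{-3}v(I)-d/K,\qquad d=O(\Xi+W/\beta)+\tilde O(N).$$
Since $\sum_{g'\ge1}P_{g'}\ge\frac14$, (2) gives $\mu^{k'}(I)\le4\sum_{g'}(\lambda^{k',g'}(I)+\chi_{k',g'})$. Therefore
$$H\lesssim\frac1K\sum_{k',g',t}\nu_t^{k'}\lambda_t^{k',g'}+\Xi+d. \tag{16}$$
Here $\nu^{k'}_t$ is the total weight $P_g$ of the layers in positions before $k'$ that have $s\le n$ and hold a node of $S^*$ in stage $t$.

A layer with $s\le n$ samples a given node with probability at most $1/K$. By (5), each node is sampled by such layers of total weight at most $5\Lambda$.

Fix $t$ and $k'$, and reveal the positions of stage $t$ in order. Each layer counted in $\nu_t^{k'}$ whose node is still absent contributes at least $qP_g$ to the probability that its position adds a new node of $S^*$. These conditional probabilities sum to at least $q(\nu_t^{k'}-5\Lambda h_t^{k'})$. By (5), they sum to at most $2h^{k'}_t+4\Lambda$. Thus $\nu_t^{k'}\lesssim h_t^{k'}+1$.

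By the definition of $\chi$ and (3), the first term of (16) is $\lesssim\Xi+V$. Returning to (15), the easy and served mass is
$$\lesssim W+\beta(V+\Xi)+\tilde O(N). \tag{17}$$

### 4. Exposed triples can send wake-ups

For an exposed triple, (6) and the failure of (14) give, for every rich $J$,
$$\frac{P_gv(J)+B_{k,g}}\beta\le\max\{\tau(J),\Delta\}<\frac{\ell^c[1,T]}{\Lambda^2\rho^2}\le\frac{2(P_gV+B_{k,g})}{\Lambda^2\rho^2}.$$
Hence $B_{k,g}\le P_gV$ and
$$v(J)\le\beta V/\rho^2. \tag{18}$$
Let $\tau$ be the least power of two that is at least $\ell^c[1,T]/(\Lambda^2\rho^2)$. Then $\Delta<\tau\le P_gV/\rho^2\le\bar\tau$, and the deadline never comes. Also $\tau\ge\ell(J)$ for every rich $J$, so $Z_o(T)\ge\Lambda^3\Delta$.

Consequently $\max\{Z_o,6\Lambda\Delta\}$ rises by at least $8\Lambda\Delta$ in some window $J_o$. Let $\zeta$ be its value just before $J_o$, and set $j=\lfloor\zeta/\Delta\rfloor+2$. Let $t_o\in J_o$ be the first stage with $Z_o\ge(j+1)\Delta$.

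By (∗), an interval $I_o\subseteq J_o$ after $t_o$ has $a_o^c(I_o)\ge7\Lambda\Delta$. So $J_o$ is rich. Trim $I_o$ to end in a stage of class $c$.

Let $\pi_o$ be the probability that the layer selects $o$ during $J_o\cap[1,t_o]$. The Claim and (13) give
$$\Delta_o/K\lesssim\beta^2\pi_oP_gV/\rho^2. \tag{19}$$

Moreover:

(∗∗) The layer is not woken in $J_o$ before the last stage of $I_o$.

Otherwise the age of that stage is at most $\ell(J_o)$, so $2^c\le1+\tau(J_o)$. By (5) applied to the reaches, every layer is woken $O(\Lambda\rho^2)$ times. Between consecutive wake-ups, class $c$ carries clock at most $2^c+2$. So (14) would hold for $J_o$, a contradiction.

### 5. The exposed mass is small

Fix $g$ and a window $J$, and consider the exposed triples $(k,g,o)$ with $J_o=J$.

A *block* of size $b$ is a set of positions $\{(i-1)b+1,\dots,ib\}\cap[1,K]$, where $b$ is a power of two in $[\rho^2,2K]$. The smallest blocks, of size less than $2\rho^2$, are the *leaves*.

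For a block $Q$ of size $b$, let $t_Q$ be the first $t$ such that the triples in $Q$ with $t_o\le t$ have $\sum\pi_o\ge10\Lambda b/\rho^2$. Put $t_Q=\infty$ if there is none.

A layer independently has reach at least $2b$ with probability $\rho^2/(2b)$. For each fixed $Q$ and $t$, apply (5) to the events that a layer $(k,g)$ with $k\in Q$ has such a reach and selects during $J\cap[1,t]$. At $t=t_Q<\infty$ their conditional probabilities sum to at least $5\Lambda$, so one of them occurs. Thus layer $g$ of every position in the next block of size $b$ is woken during $J\cap[1,t_Q]$.

Let $k_0=K/(\beta\rho^2)$. Call a triple *early* if $k\le k_0$, or if $t_o<t_Q$ for some block $Q\ni k$. The values $\pi_o$ of one layer sum to at most $1$. So the early triples have
$$\sum\pi_o\le k_0+\sum_b\frac{4K}b\cdot\frac{10\Lambda b}{\rho^2}\lesssim\frac K{\beta\rho^2}.$$
By (19), their mass is $\lesssim\beta P_g\epsilon\,OPT$.

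Now take two other triples $(k,g,o)$ and $(k',g,o')$, with $k<k'$ in different leaves. Some block $Q\ni k$ is followed by a block of the same size containing $k'$. Since $t_Q\le t_o$, layer $(k',g)$ is woken in $J$ by stage $t_o$. By (∗∗),
$$\max I_{o'}\le t_o<\min I_o .$$
Hence each stage belongs to the intervals of non-early triples from at most one leaf.

These triples have $\Delta_o\le P_g\sum_{t\in I_o}F_t(o|S_t^{<k})$ and $k\ge k_1:=\lfloor k_0\rfloor+1$. As $\mu^k$ is nonincreasing in $k$, averaging over $k\le k_1$ gives $\mu^{k_1}(J)\le v(J)+\Xi/k_0$. By (18) and $\rho^4\le K$, their mass, if any exist, is at most
$$2\rho^2P_g\,\mu^{k_1}(J)\le2\beta P_g(V+\Xi).$$

Sum over $g$ and the at most $\Lambda$ windows, and add (17). Since $V\le\epsilon\,OPT$, the theorem follows. ∎

## Appendix D. Proof of Theorem 5

Notation in this appendix is local. We construct random instances with gains in $[0,O(1)]$. Rescaling and averaging then give a fixed instance.

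**Part (a).** Let $O$ be a uniformly random set of $K$ nodes. Use $f_t(S)=|S\cap O|$ for $T_0=\min\{T,\lfloor N/(4K)\rfloor\}$ stages, and $0$ afterwards. The algorithm meets at most $N/4$ nodes in these stages. Each new node lies in $O$ with probability at most $4K/(3N)$, so it finds at most $K/3$ of them in expectation. Hence $Reg_G\ge(\frac23-\frac1e)KT_0$.

**Part (b).** Choose small constants $a_1,a_2,a_3$ in this order. Let $\rho=\lfloor a_3\min\{(KT/N)^{1/5},K^{1/4}\}\rfloor$. If $\rho$ is below a large constant, (a) suffices. Otherwise we prove a bound $\Omega(\rho N)$.

Set $u=\rho^{-2}$, $\delta=\rho^{-3}$ and $m=\rho^4$. Use $J=\rho^2$ phases of length $\tau=\lfloor a_1\rho^3N/K\rfloor$, followed by zero spreads. Then $J\tau\le T$ and $J\tau\le a_3^4\rho N$.

### 1. A reference instance

Label the nodes independently. A node is *bad* with probability $\frac12$. It has each label $j\in\{1,\dots,J+1\}$ with probability $2K/N$. Otherwise it has label $0$, which has probability at least $\frac14$. Let $B_j$ be the set of nodes with label $j$.

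In phase $j$, the weight $w_i$ is $1-\delta$ for bad nodes, $1+u$ on $B_j$, and $1$ elsewhere.

There are $K'=\lceil K/2\rceil$ targets. In each stage, every node independently succeeds with probability $w_iK'/K$ and then covers a uniformly random target. Let $f(S)$ count the covered targets. Its mean is
$$F(S)=K'(1-\Pi(S)),\qquad\Pi(S)=\prod_{i\in S}(1-w_i/K).$$
For $|S|\le K$ we have $\Pi(S)\ge\exp(-\sum_{i\in S}w_i/K-O(1/K))$, and therefore
$$F(S)\le(1-\tfrac1e)K'+\tfrac{K'}{eK}\big(u|S\cap B_j|-\delta\,\#\{\text{bad nodes in }S\}\big)+O(1). \tag{20}$$

Run the algorithm on this instance. Let $C$ be $\delta$ times the number of plays of bad nodes in the $J$ phases. Let $G$ be $u$ times the number of plays of nodes in their own phase. A node of $B_j$ is *heavy* if it is played at least $m$ times in phase $j$.

### 2. Heavy nodes are costly to find

For $X\in[0,1]$, the Donsker–Varadhan inequality $-\mathbb E_PX\le KL(P\|Q)+\ln\mathbb E_Qe^{-X}$ implies
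$$\mathbb E_QX\le2\mathbb E_PX+2KL(P\|Q). \tag{21}$$
We may reveal the successes and targets of all played nodes. Let $n_{ij}$ count the plays of $i$ in phase $j$, and let $n_i=\sum_jn_{ij}$. Subscripts below condition on the label of $i$.

Stop at the $m$-th play of $i$ in phase $j$, and compare labels $0$ and $j$. Each such play adds $O(u^2)$ to the divergence, so (21) gives
$$\Pr\nolimits_j[n_{ij}\ge m]\le O(u^2)\,\mathbb E_0\min\{n_{ij},m\}.$$
Since $Jm=\delta^{-2}$, we have $\sum_j\min\{n_{ij},m\}\le\min\{n_i,\delta^{-2}\}$. Applying (21) to $X=\min\{\delta^2n_i,1\}$ gives $\mathbb E_0\min\{n_i,\delta^{-2}\}=O(\mathbb E_{\rm bad}n_i)$. Summing over $i$,
$$\mathbb E\,\#\text{heavy}=O\Big(\frac KN\cdot\frac{u^2}\delta\,\mathbb EC\Big)=O\Big(\frac{K\,\mathbb EC}{\rho N}\Big). \tag{22}$$
Also $G\le u\tau\,\#\text{heavy}+um\sum_{j=1}^{J}|B_j|$. For small $a_1$ this gives
$$\mathbb EG\le\tfrac12\mathbb EC+2K^2. \tag{23}$$

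### 3. Other labelled nodes are rarely played together

Fix a stage $t$, a label $j\ge1$ and a set $A$ of $25$ nodes. Let $E_A$ be the event that $A\subseteq S_t$ and each node of $A$ had fewer than $m$ plays in phase $j$ before $t$.

As far as $E_A$ is concerned, relabelling $A$ from $0$ to $j$ changes only the law of the first $m$ outcomes in phase $j$ of each node of $A$. Their likelihood ratio has tenth moment $(1+O(u^2))^{25m}=O(1)$. By Hölder's inequality,
$$\Pr[E_A\mid A\subseteq B_j]=O(\Pr[E_A\mid A\subseteq B_0]^{0.9})=O(\Pr[A\subseteq S_t]^{0.9}).$$
Since $\sum_A\Pr[A\subseteq S_t]\le K^{25}$ and $N\ge K^3$, concavity gives
$$\sum_A\Pr[E_A,\ A\subseteq B_j]=O\big((K^{1.9}/N^{0.9})^{25}\big)=O(N^{-6}).$$
There are at most $N^2$ relevant pairs $(t,j)$. Let $\mathcal E$ be the event that none of these joint events occurs and that $|B_j|\ge K$ for all $j\ge1$. With a Chernoff bound, $\Pr[\mathcal E]\ge1-O(K^{-2})$.

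### 4. Hiding an optimal set

Given a label $j^*\ge1$, let $O$ consist of $K$ nodes of $B_{j^*}$. If there are too few, keep the reference instance. In each phase the nodes of $O$ share a weight $w\in\{1,1+u\}$. For an integer $r$, put
$$\psi(h)=\begin{cases}(1-w/K)^h,&h\le r,\\(1-w/K)^r\max\{0,1-(h-r)w/K\},&h>r,\end{cases}\qquad\phi(h)=\frac{\psi(h)}{(1-w/K)^h}.$$
The function $\psi$ is nonnegative, nonincreasing and convex. For $h\le K$, the function $\phi$ is nonincreasing, lies in $[0,1]$, and has steps $O(1/K)$. With $h=|S\cap O|$, define
$$f^*(S)=K'-\phi(h)(K'-f(S)).$$
Its gains lie in $[0,O(1)]$, and $f^*=f$ when $h\le r$. Its mean is $F^*(S)=K'(1-\psi(h)\Pi(S\setminus O))$. All second differences of $F^*$ are nonpositive, so it is submodular. Also $F^*(O)\ge K'(1-r/K)$.

In phases before $j^*$, use $f^*$ with $r=25$.

In phase $j^*$, if $j^*\le J$, let $b=\lfloor uK/10\rfloor$ and use $r=3b+2\le uK/2$. Then $F^*(O)=K'$. In this phase also add the deterministic monotone term
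$$H(S)=\frac cK\,\varphi\Big(h+\frac{b|S|}K-2b\Big),\qquad\varphi(z)=\int_{-\infty}^z\min\{\max\{x,0\},b\}\,dx .$$
Its second differences at $S$ are at most $4c/K$, and they vanish unless $h<3b$ and $|S|<3K$. In that region the second differences of $F^*$ equal $-K'w_iw_{i'}\Pi(S)/K^2=-\Omega(1/K)$. So $F^*+H$ is submodular for a small absolute constant $c$. Moreover $H$ has gains $O(1)$, $H(O)\ge cb/2$, and $H(S)=0$ when $|S|\le K$ and $h\le b$.

After phase $j^*$, all spreads are zero.

Couple the run on this instance with the reference run. They agree through the nonzero phases if all played sets have $h\le25$ before phase $j^*$ and $h\le b$ during it. The first condition holds on $\mathcal E$. The second holds on $\mathcal E$ if $B_{j^*}$ has at most $b-25$ heavy nodes.

### 5. The two cases

*Case 1: $\mathbb EC\ge a_2\rho N$.* Take $j^*=J+1$. On $\mathcal E$, (20) gives
$$R\ge\tfrac{K'}{eK}(C-G)-O(J\tau).$$
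All quantities here are $O(KJ\tau)$ in absolute value, so the complement of $\mathcal E$ contributes $O(\rho N/K)$. By (23), $\mathbb ER=\Omega(\rho N)$ for small $a_3$.

*Case 2: $\mathbb EC<a_2\rho N$.* Take $j^*$ uniform in $\{1,\dots,J\}$. By (22), $B_{j^*}$ has $O(a_2b)$ heavy nodes in expectation. By (23), $\mathbb EG\le a_2\rho N$.

For small $a_2$, Markov's inequality shows that with probability at least $\frac12$ the event $\mathcal E$ holds, $B_{j^*}$ has at most $b-25$ heavy nodes, and $G\le10a_2\rho N$. The runs then agree, and (20) gives
$$R\ge(1-\tfrac1e)\,\tau cb/2-G-O(J\tau).$$
Since $\tau b=\Omega(a_1\rho N)$, this is $\Omega(\rho N)$ for small $a_2$ and $a_3$.

In both cases $\rho N=\Omega(\Psi)$, which proves (b). ∎
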